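\documentclass[10pt,a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rr}{r}
\DeclareMathOperator{\sens}{s}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Var}{Var}
\newcommand{\rl}{\underline{\rr}}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{question}[theorem]{Question}

\title{\bf Regularity radius: An approximation dichotomy for radius matrices and a dimension-free bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
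\maketitle

\begin{abstract}
The regularity radius is the least $\delta$ for which the interval matrix $[A-\delta\Delta,A+\delta\Delta]$ contains a singular matrix. Its computation is NP-hard. A constant approximation ratio is known when the radius matrix $\Delta$ has rank one, while the best published ratio for a general radius matrix is its order $n$. This work classifies all classes of radius matrices that are closed under square submatrices, permutations, positive diagonal scalings and limits. If such a class omits at least one identity matrix, then the regularity radius can be approximated within the factor $3$ in deterministic polynomial time, for an arbitrary matrix $A$. Otherwise it is NP-hard to approximate within $n^{1-\eps}$. The first case includes radius matrices of any fixed rank, and also matrices of full rank such as distance matrices. The factor $3$ and the degree of the polynomial do not depend on the class. The multiplicative constant in the running time is doubly exponential in a power of the total sensitivity $\sens(\Delta)$, a parameter that never exceeds the rank. Further, the classical singular value bound, once optimally scaled, is shown to be accurate within the factor $160\sens(\Delta)$ in every dimension, and this linear growth cannot be improved in general. A similar dichotomy is proved for hereditary classes of $0/1$ patterns, and the method is applied to enclosures for interval linear systems.
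\end{abstract}

\subsection*{AMS}
15A60, 65G40, 68Q17, 68W25.

\section{Introduction}

When the entries of a matrix come from measurements, each of them has its own tolerance, and some may be known exactly. One then needs to know how far these tolerances can be stretched before the data become consistent with a singular matrix. Let $A\in\R^{n\times n}$, and let the tolerances form a nonnegative \emph{radius matrix} $\Delta\in\R^{n\times n}$. The \emph{regularity radius} is
\[
\rr(A,\Delta)=\min\{\delta\ge0\mid [A-\delta\Delta,A+\delta\Delta]\text{ contains a singular matrix}\},
\]
where $\min\emptyset=\infty$. We write $e$ for the vector of ones, $\|\cdot\|$ for the Euclidean and the spectral norm, and $\|\cdot\|_F$ for the Frobenius norm. Absolute values, positive parts $(\cdot)_+$ and the relation $\le$ are entrywise, and $\preceq$ is the semidefinite order. Three standard properties of the radius will be used.
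\begin{enumerate}
\item By the Oettli--Prager theorem~\cite{OP},
\begin{equation}\label{eq:OP}
\rr(A,\Delta)\le\delta\quad\Longleftrightarrow\quad |Ax|\le\delta\Delta|x|\ \text{ for some }x\ne0.
\end{equation}
\item For positive diagonal matrices $D_1,D_2$ we have $\rr(D_1AD_2,D_1\Delta D_2)=\rr(A,\Delta)$.
\item Since $|E|\le\delta\Delta$ implies $\|E\|\le\delta\|\Delta\|$, we have the bound of Rump~\cite{Rump94}
\begin{equation}\label{eq:sv}
\rr(A,\Delta)\ge\sigma_{\min}(A)/\|\Delta\|.
\end{equation}
\end{enumerate}

Poljak and Rohn~\cite{PR} proved that computing the radius is NP-hard, and Coxson and DeMarco~\cite{CD} that it is NP-hard to approximate within some constant larger than one. Here an algorithm \emph{approximates the radius within $\alpha$} if, for rational input, it returns $\hat r$ with $\hat r\le\rr(A,\Delta)\le\alpha\hat r$. The known positive results are of two kinds.

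Results of the first kind hold for every $\Delta$, but lose a factor that grows with $n$. Answering a question of Demmel~\cite{Demmel}, Rump~\cite{Rump99} showed for nonsingular $A$ that
\begin{equation}\label{eq:rump}
\frac1{\rho(|A^{-1}|\Delta)}\le\rr(A,\Delta)\le\frac{\gamma(n)}{\rho(|A^{-1}|\Delta)},
\end{equation}
where $\rho$ is the spectral radius and $\gamma(n)=(3+2\sqrt2)n$. Recently Zhang~\cite{Zhang} obtained the sharp value $\gamma(n)=n$ from Ball's plank theorem.

Results of the second kind lose only a constant, but need a radius matrix of rank one. The reciprocal of $\rr(A,ee^T)$ is the norm $\|A^{-1}\|_{\infty,1}$, see~\cite{PR}. Alon and Naor~\cite{AN} approximate this norm within $1.783$ by means of Grothendieck's inequality, and Hartman and Hlad\'{i}k~\cite{HH16} applied semidefinite relaxation to the regularity radius. In~\cite{HH18} the latter authors reduce every positive $\Delta$ of rank one to $ee^T$. They propose to treat a general $\Delta$ by comparison with a matrix of rank one, and ask how good such an approximation can be. They also show that finiteness of the radius is decidable in polynomial time. This is in contrast with the real structured singular value, where a parameter may enter several entries and no finite ratio is achievable unless $\mathrm P=\mathrm{NP}$, see Fu~\cite{Fu}.

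Behind the questions of~\cite{HH18} lies a more basic one: \emph{which radius matrices allow a constant approximation ratio?} We show that the only obstruction is a large identity submatrix, possibly hidden by a scaling. Call a class of nonnegative square matrices \emph{closed} if it is closed under taking square submatrices, permuting rows or columns, multiplying rows or columns by positive numbers, and taking limits. Our main result, Theorem~\ref{thm:dichotomy}, is the following alternative for arbitrary $A$ and for $\Delta$ in a closed class.
\begin{itemize}
\item If the class omits some identity matrix, then $\rr(A,\Delta)$ can be approximated within $3$ in deterministic polynomial time.
\item Otherwise, approximation within $n^{1-\eps}$ is NP-hard for every fixed $\eps\in(0,1)$.
\end{itemize}
In particular, the same ratio $3$ is available for every fixed rank. The first case also contains classes that are not within any constant factor of matrices of bounded rank. An example is $\Delta=ee^T-I_n$, which describes uncertain entries around an exact diagonal.

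Several tools come from other areas. The parameter that separates the two cases is the total sensitivity of Langberg and Schulman~\cite{LS}. Our treatment of truncation errors is modelled on the method of de Leeuw, Kahane and Katznelson~\cite{dLKK}, and the main algorithm uses the rounding of Krivine~\cite{Krivine}. The idea of removing global correlations from a semidefinite solution, so that its rounding becomes concentrated, is due to~\cite{BRS,RT}. It was used for a bounded number of simultaneous Max-Cut instances in~\cite{BKKST}. In our problem there are $n$ nonconvex constraints, of unrelated magnitudes, and each of them has to be met up to a multiplicative error.

\subsection{Structure of the paper}

Section~\ref{s:classes} introduces the total sensitivity $\sens(\Delta)$ and bounds it for several types of matrices. It also shows that a large value forces a submatrix close to the identity. Section~\ref{s:bound} proves that the bound~\eqref{eq:sv}, optimized over diagonal scalings, is accurate within $160\sens(\Delta)$. This estimate can be evaluated in polynomial time for every input, up to a factor two. Section~\ref{s:method} starts from the same scaling and lowers the ratio to $3$, at the price of a running time that grows rapidly with $\sens(\Delta)$. It ends with an application to interval linear systems. Section~\ref{s:dichotomy} supplies the hardness proof and derives the classification.

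\section{Special classes of radius matrices}\label{s:classes}

\subsection{Total sensitivity}

For a vector $w\ge0$ put
\[
p_{ij}(w)=\frac{\Delta_{ij}w_j}{(\Delta w)_i},\qquad s_j(w)=\max_i p_{ij}(w),\qquad
\sens(\Delta)=\sup_{w\ge0}\sum_{j=1}^n s_j(w),
\]
with the convention $0/0=0$. Thus $s_j(w)$ is the largest share that the $j$th coordinate has in an entry of $\Delta w$, and
\begin{equation}\label{eq:share}
\Delta_{ij}w_j\le s_j(w)(\Delta w)_i\qquad\text{for all }i,j.
\end{equation}
For a fixed $w$ we denote by $i(j)$ a row at which the maximum defining $s_j(w)$ is attained. The \emph{total sensitivity} $\sens(\Delta)$ is unchanged by permutations and positive scalings of rows and columns. If $\Delta\ne0$, then $1\le\sens(\Delta)\le n$, and $\sens(I_n)=n$.

\begin{lemma}\label{lem:frob}
Every radius matrix satisfies $\|\Delta\|_F^2\le\sens(\Delta)\|\Delta\|^2$.
\end{lemma}

\begin{proof}
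Let $\lambda>\|\Delta\|^2$ and $w=(\lambda I-\Delta^T\Delta)^{-1}e$. The Neumann series shows that $w>0$, and clearly $\Delta^T\Delta w\le\lambda w$. By~\eqref{eq:share},
\[
\sum_{i,j}\Delta_{ij}^2\le\sum_j\frac{s_j(w)}{w_j}\sum_i\Delta_{ij}(\Delta w)_i\le\lambda\sens(\Delta).\qedhere
\]
\end{proof}

\subsection{Matrices of small sensitivity}

Bounds of the following type are familiar from the theory of sampling, see~\cite{LS}. We include the short proofs.

\begin{proposition}\label{prop:small}
Let $\Delta$ and $\Delta'$ be radius matrices.
\begin{enumerate}
\item If $\Delta=|B|$ for a real matrix $B$, then $\sens(\Delta)\le\rank B$. In particular, $\sens(\Delta)\le\rank\Delta$.
\item If $\Delta_{ij}=d(a_i,b_j)$ for points $a_i,b_j$ of a metric space, then $\sens(\Delta)\le3$.
\item If $\Delta$ is a $0/1$ matrix with at most $k$ zeros in each row, then $\sens(\Delta)\le k+1$.
\item We have $\sens(\Delta+\Delta')\le\sens(\Delta)+\sens(\Delta')$. If $\Delta'\le\Delta\le c\Delta'$, then $\sens(\Delta)\le c\sens(\Delta')$.
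\end{enumerate}
\end{proposition}

\begin{proof}
Fix $w\ge0$ with $e^Tw=1$.

1. Let $Q_{jk}=\sgn(B_{i(j)j})B_{i(j)k}w_k/(\Delta w)_{i(j)}$. Then $|Q|e\le e$ and $\rank Q\le\rank B$. So $Q$ has at most $\rank B$ nonzero eigenvalues, each of modulus at most one. Its trace is $\sum_j s_j(w)$.

2. Let $c=\Delta w$, and let $c_k$ be its smallest entry. Averaging the triangle inequality with the weights $w$ gives $d(a_i,a_k)\le c_i+c_k\le2c_i$. Hence $\Delta_{ij}\le2c_i+\Delta_{kj}$, and so $s_j(w)\le2w_j+p_{kj}(w)$. Now sum over $j$.

3. We may assume that $w_1\ge\dots\ge w_n$. Every entry of $\Delta w$ is at least $\sum_{j>k}w_j$, whence $\sum_{j>k}s_j(w)\le1$. Each of the remaining $k$ terms is at most one.

4. The corresponding inequalities hold for each quotient $p_{ij}(w)$.
\end{proof}

\begin{example}
The matrix $ee^T-I_n$ has sensitivity at most $2$, but it is not comparable with matrices of bounded rank. Indeed, let $ee^T-I_n\le\Delta'\le c(ee^T-I_n)$. In the maximum norm, the rows of $\Delta'$ have length at most $c$ and mutual distances at least $1$. Comparing volumes in the row space gives $n\le(2c+1)^{\rank\Delta'}$.
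\end{example}

\subsection{Matrices of large sensitivity}

\begin{proposition}\label{prop:large}
Let $0<\eps<1$ and $\sens(\Delta)>m^2/\eps$. Then some $m\times m$ submatrix of $\Delta$ can be turned, by permutations and positive scalings of rows and columns, into a matrix $B$ with unit diagonal whose off-diagonal entries have sum less than $\eps$.
\end{proposition}

\begin{proof}
Choose $w$ with $t:=\sum_js_j(w)>m^2/\eps$, and omit it from the notation. Draw indices $j_1,\dots,j_m$ independently, taking $j$ with probability $s_j/t$. Put
\[
B_{ab}=p_{i(j_a)j_b}/s_{j_b}.
\]
Then $B_{aa}=1$. For $a\ne b$, the conditional expectation of $B_{ab}$ given $j_a$ is $\sum_jp_{i(j_a)j}/t\le1/t$. Hence for some draw the off-diagonal sum is at most $m^2/t<\eps$. If $i(j_a)=i(j_b)$, and in particular if $j_a=j_b$, then $B_{ab}=1$. So this draw selects $m$ distinct rows and $m$ distinct columns. The scaling factors $1/(\Delta w)_{i(j_a)}$ and $w_{j_b}/s_{j_b}$ are positive and finite, because every drawn index has $s_j>0$.
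\end{proof}

\section{Bounding the regularity radius by scaled singular values}\label{s:bound}

In this section $A$ is nonsingular and $\Delta\ne0$. The radius is invariant under diagonal scalings, but the bound~\eqref{eq:sv} is not. We therefore consider
\[
\rl(A,\Delta)=\sup_{D_1,D_2}\frac{\sigma_{\min}(D_1AD_2)}{\|D_1\Delta D_2\|},
\]
where $D_1,D_2$ range over positive diagonal matrices. This is an analogue of Doyle's scaling bound for the structured singular value~\cite{Doyle}.

To estimate its accuracy we have to round a semidefinite matrix to a vector. Plain Gaussian rounding loses a factor $\sqrt{\log n}$ in the largest coordinate. The next lemma provides a bounded substitute, for which linear forms are still unlikely to be small. A \emph{correlation matrix} is a positive semidefinite matrix with unit diagonal.

\begin{lemma}\label{lem:smallball}
For every $Y\succeq0$ there is a random vector $y$ such that $|y_i|\le\sqrt{Y_{ii}}$ for all $i$, and
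\[
\Pr\Bigl(|a^Ty|<\eps\sqrt{a^TYa}\Bigr)\le80\,\eps\qquad\text{for all }a\in\R^n,\ \eps>0.
\]
\end{lemma}

\begin{proof}
After deleting zero rows and columns and scaling, $Y$ is a correlation matrix. Let $h(t)=\max(-3,\min(t,3))$ and $\bar h(t)=t-h(t)$. Both functions are applied to vectors entrywise. If $g$ is a standard Gaussian variable and $\varphi$ is its density, then
\[
\theta:=\E\bar h(g)^2\le2\varphi(3)\int_0^\infty u^2\exp(-3u)\,du=\frac{4\varphi(3)}{27}<\frac1{1500}.
\]
The map
\[
\Gamma\longmapsto\frac12Y+\frac1{2\theta}\,\E\bigl[\bar h(G)\bar h(G)^T\bigr],\qquad G\sim N(0,\Gamma),
\]
is continuous and takes the compact convex set of correlation matrices into itself. By Brouwer's theorem it has a fixed point $\Gamma$. For the corresponding $G$,
\begin{equation}\label{eq:fixed}
Y\preceq2\Gamma,\qquad \E\bigl[\bar h(G)\bar h(G)^T\bigr]\preceq2\theta\,\Gamma.
\end{equation}
Let $z^{(1)},z^{(2)},\dots$ be copies of $h(G)/3$, and let $\xi_1,\xi_2,\dots$ be uniform on $[-1,1]$, all independent. Define
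\[
y=\sum_{k\ge1}\alpha_k\xi_kz^{(k)},\qquad\alpha_k=\tfrac12\bigl(\tfrac23\bigr)^k.
\]
Since $\sum_k\alpha_k=1$, we have $|y|\le e$.

There is nothing to prove if $a^TYa=0$. Otherwise we normalize $a$ so that $a^T\Gamma a=1$, and then $a^TYa\le2$. The variable $a^TG$ is standard Gaussian, so $\Pr(|a^TG|<0.45)<0.36$. By~\eqref{eq:fixed} and Chebyshev's inequality, $\Pr(|a^T\bar h(G)|>0.1)\le200\,\theta<0.14$. Therefore $|a^Tz^{(k)}|\ge1/9$ holds with probability at least $1/2$.

Let $K$ be the first index $k$ for which this happens. Conditionally on all $z^{(k)}$ and on all $\xi_k$ with $k\ne K$, the variable $a^Ty$ is uniform on an interval of length at least $2\alpha_K/9$. As $1/\alpha_k$ increases with $k$,
\[
\Pr\bigl(|a^Ty|<\sqrt2\,\eps\bigr)\le9\sqrt2\,\eps\;\E\frac1{\alpha_K}\le9\sqrt2\,\eps\sum_{k\ge1}\frac{2^{-k}}{\alpha_k}=54\sqrt2\,\eps<80\,\eps.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:bound}
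For every nonsingular $A$ and every radius matrix $\Delta\ne0$,
\[
\rl(A,\Delta)\le\rr(A,\Delta)\le160\sens(\Delta)\,\rl(A,\Delta).
\]
\end{theorem}

\begin{proof}
The first inequality follows from~\eqref{eq:sv} and scaling invariance. For the second we may assume that $\rl(A,\Delta)$ is finite. Take any $\delta>\rl(A,\Delta)$. There are no diagonal matrices $D\succ0$ and $C$ for which both
\[
A^TDA-C\qquad\text{and}\qquad C-\delta^2\Delta^TD\Delta
\]
are positive definite. Otherwise $C\succ0$, and $D_1=D^{1/2}$, $D_2=C^{-1/2}$ would satisfy $\sigma_{\min}(D_1AD_2)>1>\delta\|D_1\Delta D_2\|$.

We separate the convex set of all these pairs of matrices from the open cone of positive definite pairs. This gives $X,W\succeq0$, not both zero, such that
\[
\tr\bigl(X(A^TDA-C)\bigr)+\tr\bigl(W(C-\delta^2\Delta^TD\Delta)\bigr)\le0
\]
for all diagonal $D\succ0$ and $C$. Varying $C$ shows that $X$ and $W$ have the same diagonal, so $X\ne0$. Put $w_j=\sqrt{X_{jj}}$ and $Y=AXA^T$. Varying $D$ and using $W_{jk}\le w_jw_k$, we obtain
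\begin{equation}\label{eq:dual}
Y_{ii}\le\delta^2(\Delta W\Delta^T)_{ii}\le\delta^2(\Delta w)_i^2\qquad\text{for all }i.
\end{equation}
Since $Y\ne0$, also $\Delta w\ne0$.

Take $y$ from Lemma~\ref{lem:smallball}, and let $x=A^{-1}y$ and $\eps=1/(80\sens(\Delta))$. Define $b_j=(1-|x_j|/(\eps w_j))_+$ if $w_j>0$, and $b_j=0$ otherwise. As $A^{-1}YA^{-T}=X$, the lemma gives
\[
\E b_j=\int_0^1\Pr(|x_j|<t\eps w_j)\,dt\le40\,\eps.
\]
Hence some realization satisfies $\sum_js_j(w)b_j\le1/2$. For this realization, the inequalities $|x_j|\ge\eps w_j(1-b_j)$ and~\eqref{eq:share} yield
\[
(\Delta|x|)_i\ge\eps(\Delta w)_i\Bigl(1-\sum_js_j(w)b_j\Bigr)\ge\frac\eps2(\Delta w)_i\qquad\text{for all }i.
\]
In particular $x\ne0$. By~\eqref{eq:dual}, $|Ax|=|y|\le\delta\Delta w\le(2\delta/\eps)\Delta|x|$. Thus $\rr(A,\Delta)\le160\sens(\Delta)\delta$ by~\eqref{eq:OP}.
\end{proof}

For $\Delta=ee^T$ the theorem is, up to the constant, the factorization form of Grothendieck's inequality. For a general $\Delta$ it gives an estimate of the type~\eqref{eq:rump} with $160\rank\Delta$ in place of $n$. The next example shows that linear growth in the rank, and in the sensitivity, is unavoidable. Cyclic matrices of this kind also give the extremal cases of~\eqref{eq:rump}, see~\cite{Rump99}.

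\begin{example}\label{ex:cycle}
Let $n\ge2$. Let $A$ have $1$ on the diagonal and in position $(n,1)$, have $-1$ on the superdiagonal, and be zero elsewhere. Then $\det(A+\diag(d))=\prod_i(1+d_i)+1$. So $\rr(A,I_n)\ge1$, and $\lambda=1-\exp(\pi\mathrm i/n)$ is an eigenvalue of $A$. Writing its eigenvector as $D_2v$, we get $D_1AD_2v=\lambda D_1D_2v$. Therefore $\rl(A,I_n)\le|\lambda|\le\pi/n$.
\end{example}

It remains to find a good scaling efficiently.

\begin{proposition}\label{prop:scaling}
For rational input one can decide in polynomial time whether $\rl(A,\Delta)=\infty$. If it is finite, one can compute in polynomial time rational $D_1,D_2$ with $\sigma_{\min}(D_1AD_2)/\|D_1\Delta D_2\|\ge\rl(A,\Delta)/2$.
\end{proposition}

\begin{proof}
Let $N=\bigl(\begin{smallmatrix}0&\Delta\\A^{-1}&0\end{smallmatrix}\bigr)$ and $D=\diag(D_1,D_2^{-1})$. Then $\|DND^{-1}\|$ is the larger of $\|D_1\Delta D_2\|$ and $\|(D_1AD_2)^{-1}\|$. These two norms can be made equal by multiplying $D_1$ by a scalar. So $\nu:=\inf_D\|DND^{-1}\|$ satisfies $\nu^2=1/\rl(A,\Delta)$.

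If the digraph of $N$ is acyclic, then $\nu=0$. Otherwise $\nu\ge a$, where $a$ is the least modulus of a nonzero entry of $N$, because products along cycles do not depend on $D$. In this case it suffices to find $D$ with $\|DND^{-1}\|\le1.4\,\nu$.

Consider the principal submatrix of a strongly connected component. If a scaling keeps its norm at most $\|N\|$, then the ratio of any two scaling factors is at most $(\|N\|/a)^{2n}$. Hence their logarithms can be restricted to a box of polynomial size. The norm is a convex function of these logarithms~\cite{SO}. The ellipsoid method~\cite[Chapter~4]{GLS}, followed by rounding, thus gives a rational scaling of the component with norm at most $\nu+a/5$.

Finally we scale the components against each other, in a topological order, until all entries between different components have modulus at most $a/(10n)$. This needs factors of polynomial bit length. These entries add at most $a/5$ to the norm.
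\end{proof}

\section{Approximation method with ratio three}\label{s:method}

We first design a test that distinguishes $\rr(A,\Delta)\le1$ from $\rr(A,\Delta)>2.9$. Up to Section~\ref{ss:algorithm} we assume that $n\ge2$ and
\begin{equation}\label{eq:normal}
\|A^{-1}\|\le1,\qquad\|\Delta\|_F\le R,\qquad\eta:=2^{-10^5R^2},
\end{equation}
where $R$ is a positive integer. The bit length of the input is denoted by $L$. On the set $\mathcal S=\{Y\succeq0\mid\tr Y=1\}$ define
\[
F_i(Y)=\sum_j\Delta_{ij}\sqrt{(A^{-1}YA^{-T})_{jj}},\qquad
g(Y)=\sum_i\bigl(Y_{ii}-F_i(Y)^2\bigr)_+.
\]
The function $F_i^2$ is a nonnegative combination of geometric means of two nonnegative linear functions. So it is concave, and $g$ is convex. Substituting $y=Ax$ in~\eqref{eq:OP}, we see that $\rr(A,\Delta)\le1$ holds exactly when $g$ vanishes at some matrix $yy^T\in\mathcal S$.

We replace the rank condition by a bound on the second largest eigenvalue $\lambda_2$. A matrix $Y\in\mathcal S$ is called a \emph{certificate} if
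\[
g(Y)\le\eta\qquad\text{and}\qquad\lambda_2(Y)\le\eta.
\]
The small eigenvalues of a certificate may carry most of its trace. This is the reason why certificates can be found efficiently, and also why a constant factor is lost in rounding them.

\subsection{Search for a certificate}

\begin{lemma}\label{lem:search}
Under~\eqref{eq:normal} there is a deterministic algorithm, running in time $\exp(\eta^{-O(1)})L^{O(1)}$, that either returns a certificate or reports failure. If $\rr(A,\Delta)\le1$, it returns a certificate.
\end{lemma}

\begin{proof}
The algorithm explores a tree. Its nodes are lists $\Pi=(P_1,\dots,P_k)$ of orthogonal projectors of rank one, and its root is the empty list. To a node we assign the function
\[
\Psi_\Pi(Y)=\|Y\|_F^2+\frac4\eta\,g(Y)+\eta\sum_{l=1}^k\tr(P_lY).
\]
Let $m_\Pi\ge0$ be its minimum on $\mathcal S$, attained at $Y_\Pi$. Strong convexity gives
\begin{equation}\label{eq:strong}
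\Psi_\Pi(Z)\ge m_\Pi+\|Z-Y_\Pi\|_F^2\qquad\text{for all }Z\in\mathcal S.
\end{equation}
A node is processed as follows.
\begin{enumerate}
\item Compute a rational $Y\in\mathcal S$ with $\Psi_\Pi(Y)\le m_\Pi+\eta^2/100$.
\item If $\lambda_2(Y)\le\eta$, compute an upper estimate of $g(Y)$ with error at most $\eta/2$. Return $Y$ if the estimate is at most $\eta$.
\item If $\lambda_2(Y)>\eta$ and $k<2/\eta^2$, find a rational plane $V$ on which $Y-\eta I$ is positive definite. Choose $O(\eta^{-1/2})$ rational lines through the origin of $V$ such that every line through the origin of $V$ makes an angle at most $\sqrt{\eta/10}$ with one of them. For each chosen line, create a child by appending its projector to $\Pi$.
\end{enumerate}
Failure is reported when the tree is exhausted. Any returned matrix is a certificate.

The tree has $\exp(\eta^{-O(1)})$ nodes. The function $\Psi_\Pi$ is convex and can be evaluated to any precision. It is H\"older continuous with exponent $1/2$ and a constant at most $2^{L^{O(1)}}\eta^{-O(1)}$. Step~1 is therefore polynomial by the ellipsoid method~\cite[Chapter~4]{GLS}. Moreover, $Y$ can be rounded inside $\mathcal S$ to $(L+\log(1/\eta))^{O(1)}$ bits, regardless of the depth of the node. An exact diagonalization of $Y-\eta I$ by congruence decides whether $\lambda_2(Y)\le\eta$ and provides $V$. This proves the time bound.

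Next we show that the minimum grows along each edge. By~\eqref{eq:strong}, the computed matrix satisfies $\|Y-Y_\Pi\|_F\le\eta/10$. A projector $P$ from step~3 has $\tr(PY)>\eta$, and hence $\tr(PY_\Pi)\ge0.9\,\eta$. For $Z\in\mathcal S$ and $d=\|Z-Y_\Pi\|_F$ we get
\[
\Psi_{(\Pi,P)}(Z)\ge m_\Pi+d^2+\eta(0.9\,\eta-d)\ge m_\Pi+0.65\,\eta^2.
\]
Thus $m_\Pi\ge0.65\,k\eta^2$ at depth $k$.

Now let $\rr(A,\Delta)\le1$, and take a unit vector $y$ with $g(yy^T)=0$. Call a node \emph{good} if $y^TP_ly\le\eta/10$ for all its projectors. The root is good. At a good node of depth $k$,
\[
0.65\,k\eta^2\le m_\Pi\le\Psi_\Pi(yy^T)\le1+0.1\,k\eta^2.
\]
So $k<2/\eta^2$ and $m_\Pi\le1.2$. The computed matrix then has $\Psi_\Pi(Y)\le2$, which gives $g(Y)\le\eta/2$. If $\lambda_2(Y)\le\eta$, it is returned. Otherwise step~3 is executed. The plane $V$ contains a line orthogonal to $y$, and the nearest chosen line gives a good child. Since the tree is finite, the algorithm cannot fail.
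\end{proof}

\subsection{Rounding a certificate}

We keep the leading eigenvector of $Y$ fixed, and round the rest of $Y$ by a smoothed version of Krivine's scheme~\cite{Krivine}. Two classical facts are needed. Grothendieck's identity states that $\E[\sgn H\sgn H']=\frac2\pi\arcsin\E[HH']$ for jointly Gaussian standard variables $H,H'$, see~\cite{AN}. The Gaussian Poincar\'e inequality implies that a $c$-Lipschitz function of a Gaussian vector with covariance matrix $\Sigma$ has variance at most $c^2\|\Sigma\|$, see~\cite[Chapter~3]{BLM}.

\begin{lemma}\label{lem:round}
Let $Y\succeq0$ and $\lambda_2(Y)\le\eta$. There is a random vector $y$ such that
\begin{enumerate}
\item $|y_i|\le\sqrt{Y_{ii}}$ for all $i$,
\item $2.8\,\E|a^Ty|\ge\sqrt{a^TYa}$ for all $a\in\R^n$,
\item $\Var f(y)\le81\,\eta$ for every $1$-Lipschitz function $f\colon\R^n\to\R$.
\end{enumerate}
\end{lemma}

\begin{proof}
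Write $Y=vv^T+C$ with $0\preceq C\preceq\eta I$. Let $t_i=\sqrt{C_{ii}}$, and choose unit vectors $c_i$ with $C_{ij}=t_it_j\langle c_i,c_j\rangle$. Denote their Gram matrix by $\hat C$. Put $\beta=7/8$, so that $\nu:=1-\sinh\beta>0.008$. With $\beta_k=\beta^{2k+1}/(2k+1)!$ define
\[
\phi_\pm(c)=\bigoplus_{k\ge0}(\pm1)^k\sqrt{\beta_k}\;c^{\otimes(2k+1)}.
\]
For unit vectors $b,c$ we have $\|\phi_\pm(c)\|^2=\sinh\beta$ and
\[
\langle\phi_+(b),\phi_+(c)\rangle=\sinh(\beta\langle b,c\rangle),\qquad
\langle\phi_-(b),\phi_+(c)\rangle=\sin(\beta\langle b,c\rangle).
\]
Let $G$ be the centred Gaussian vector whose covariance is the Gram matrix of the vectors $\phi_+(c_i)$. Let $\psi(t)=\E\sgn(t+N)$, where $N\sim N(0,\nu)$. This function is odd and bounded by one, and its Lipschitz constant is $\sqrt{2/(\pi\nu)}<9$. Define
\[
\zeta_i=t_i\psi(G_i),\qquad y=\sqrt{5/14}\;v+\sqrt{9/14}\;\zeta.
\]

1. By the Cauchy--Schwarz inequality, $y_i^2\le v_i^2+t_i^2=Y_{ii}$.

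2. We first show that $\E|a^T\zeta|\ge\frac59\sqrt{a^TCa}$. Assume that $a^TCa>0$, and consider the unit vector $b=\sum_ia_it_ic_i/\sqrt{a^TCa}$. Extend $G$ by a Gaussian coordinate belonging to $\phi_-(b)$, and add independent Gaussian noise of variance $\nu$ to it. This gives a standard Gaussian variable $H$ with $\E[HG_i]=\sin(\beta\langle b,c_i\rangle)$. Take $N$ independent of $(G,H)$. Then $G_i+N$ is standard, and Grothendieck's identity gives
\[
\E[\sgn(H)\psi(G_i)]=\E[\sgn(H)\sgn(G_i+N)]=\frac{2\beta}\pi\langle b,c_i\rangle.
\]
Consequently $\E|a^T\zeta|\ge\E[\sgn(H)\,a^T\zeta]=\frac{2\beta}\pi\sqrt{a^TCa}$, and $2\beta/\pi>5/9$.

Since $\zeta$ and $-\zeta$ have the same distribution, $\mu:=\E|a^Ty|$ is at least $\sqrt{5/14}\,|a^Tv|$ and at least $\sqrt{9/14}\,\E|a^T\zeta|$. Therefore
\[
a^TYa=(a^Tv)^2+a^TCa\le\Bigl(\frac{14}5+\frac{81}{25}\cdot\frac{14}9\Bigr)\mu^2=2.8^2\mu^2.
\]

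3. The vector $y$ is a $9$-Lipschitz function of the Gaussian vector $(t_iG_i)_i$. The covariance matrix of the latter is $\sum_k\beta_k\,C\circ\hat C^{\circ2k}$, where $\circ$ denotes entrywise products and powers. Each $\hat C^{\circ2k}$ is a correlation matrix. Schur's product theorem gives $(\eta I-C)\circ\hat C^{\circ2k}\succeq0$, that is, $C\circ\hat C^{\circ2k}\preceq\eta I$. As $\sum_k\beta_k<1$, the covariance has norm at most $\eta$, and the Poincar\'e inequality applies.
\end{proof}

The rounded vector will satisfy the system~\eqref{eq:OP} only up to a small additive residual. This is not yet sufficient, because the right-hand sides of some rows may be much smaller than the residual. The following lemma removes such rows at a suitably chosen scale.

\begin{lemma}\label{lem:repair}
Let $\Phi_1,\dots,\Phi_n$ be seminorms on $\R^n$ with $\Phi_i(x)\le u_i\|x\|$ for all $x$, where $\sum_iu_i^2\le U^2$ and $U>0$. Let $0<\eps<1/2$. If some $y\ne0$ satisfies
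\[
\bigl\|(|y|-\Phi(y))_+\bigr\|\le\eps\exp(-U^2/\eps^2)\,\|y\|,
\]
then some $z\ne0$ satisfies $(1-2\eps)|z|\le\Phi(z)$.
\end{lemma}

\begin{proof}
We may assume that $\|y\|=1$. Put $\tau_0=\exp(-U^2/\eps^2)$, and for $\tau>0$ let
\[
J_\tau=\{i\mid\Phi_i(y)<\tau u_i\},\qquad H(\tau)=\sum_{i\in J_\tau}\Phi_i(y)^2.
\]
Integrating term by term, we find
\[
\int_0^\infty\frac{H(\tau)}{\tau^3}\,d\tau=\sum_{i:\,\Phi_i(y)>0}\frac{u_i^2}2\le\frac{U^2}2.
\]
If $H(\tau)>\eps^2\tau^2$ held throughout $[\tau_0,1]$, the integral would be at least $\eps^2\ln(1/\tau_0)=U^2$. So we can fix $\tau\in[\tau_0,1]$ with $H(\tau)\le\eps^2\tau^2$.

Let $y'_i=\sgn(y_i)\min(|y_i|,\Phi_i(y))$, and obtain $z$ from $y'$ by setting the coordinates in $J_\tau$ to zero. Then
\[
\|y-z\|\le\|y-y'\|+\|y'-z\|\le\eps\tau_0+\sqrt{H(\tau)}\le2\eps\tau<1,
\]
so $z\ne0$. For $i\in J_\tau$ the required inequality is trivial. For $i\notin J_\tau$,
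\[
\Phi_i(z)\ge\Phi_i(y)-2\eps\tau u_i\ge(1-2\eps)\Phi_i(y)\ge(1-2\eps)|z_i|.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:sound}
If~\eqref{eq:normal} holds and a certificate exists, then $\rr(A,\Delta)\le2.9$.
\end{proposition}

\begin{proof}
Let $Y$ be a certificate, and take $y$ from Lemma~\ref{lem:round}. Define $\Phi(x)=2.8\,\Delta|A^{-1}x|$. By~\eqref{eq:normal}, the seminorm $\Phi_i$ has Lipschitz constant at most $u_i=2.8\|\Delta_{i*}\|$, and $\sum_iu_i^2\le U^2$ for $U=2.8R$.

Part~2 of the lemma, applied to the rows of $A^{-1}$, gives $\E\Phi_i(y)\ge F_i(Y)$. Together with part~1 this yields
\[
(|y_i|-\Phi_i(y))_+\le\bigl(\sqrt{Y_{ii}}-F_i(Y)\bigr)_++|\Phi_i(y)-\E\Phi_i(y)|.
\]
The square of the first term on the right is at most $(Y_{ii}-F_i(Y)^2)_+$. By part~3 and Minkowski's inequality,
\[
\Bigl(\E\bigl\|(|y|-\Phi(y))_+\bigr\|^2\Bigr)^{1/2}\le\sqrt{g(Y)}+9U\sqrt\eta\le26.2\,R\sqrt\eta.
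\]
Part~2, applied to the unit coordinate vectors, gives $\E\|y\|^2\ge2.8^{-2}\tr Y=2.8^{-2}$. Hence some realization $y\ne0$ satisfies
\[
\bigl\|(|y|-\Phi(y))_+\bigr\|\le74\,R\sqrt\eta\,\|y\|\le\tfrac1{60}\exp\bigl(-(168R)^2\bigr)\|y\|,
\]
where the last step uses the choice of $\eta$. Lemma~\ref{lem:repair} with $\eps=1/60$ provides $z\ne0$ such that $|z|\le\frac{30}{29}\Phi(z)\le2.9\,\Delta|A^{-1}z|$. Now apply~\eqref{eq:OP} to $x=A^{-1}z$.
\end{proof}

\subsection{The algorithm}\label{ss:algorithm}

The test is efficient only when $R$ is bounded. The results of Sections~\ref{s:classes} and~\ref{s:bound} guarantee this after scaling.

\begin{theorem}\label{thm:three}
There is a deterministic algorithm that approximates $\rr(A,\Delta)$ within $3$ for all rational $A$ and $\Delta\ge0$. On an input of bit length $L$ it runs in time
\[
2^{2^{O(\sens(\Delta)^3)}}L^{O(1)},
\]
where the implied constants are absolute. The value of $\sens(\Delta)$ need not be known.
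\end{theorem}

\begin{proof}
The cases where $n=1$, $\Delta=0$ or $A$ is singular are trivial. Otherwise write $r$, $\underline r$ and $s$ for $\rr(A,\Delta)$, $\rl(A,\Delta)$ and $\sens(\Delta)$, and apply Proposition~\ref{prop:scaling}. If $\underline r=\infty$, return $\infty$. If not, replace $(A,\Delta)$ by the scaled pair. Then multiply both matrices by a positive rational number so that $1/2\le\|A^{-1}\|\le1$. These operations preserve $r$, $\underline r$ and $s$, and afterwards $\|\Delta\|\le4/\underline r$. By~\eqref{eq:sv} and Theorem~\ref{thm:bound},
\begin{equation}\label{eq:range}
1\le r\|\Delta\|\le640\,s.
\end{equation}

Choose a rational $\delta_0$ with $1/2\le\delta_0\|\Delta\|\le1$, and let $\delta_k=(30/29)^k\delta_0$. For $k=1,2,\dots$ run the algorithm of Lemma~\ref{lem:search} on $(A,\delta_k\Delta)$, with $R=\lceil\delta_k\|\Delta\|_F\rceil$. At the first $k$ for which a certificate is found, return $\delta_{k-1}$.

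Whenever round $k$ is reached, we have $\delta_{k-1}\le r$. For $k=1$ this follows from~\eqref{eq:range}, and for $k>1$ from the failure of the previous round. By~\eqref{eq:range} there are thus only $O(\log(2s))$ rounds. In the last one, Proposition~\ref{prop:sound} gives $r\le2.9\,\delta_k=3\,\delta_{k-1}$. So the output is correct.

In each round, Lemma~\ref{lem:frob} and~\eqref{eq:range} give
\[
\delta_k\|\Delta\|_F\le\tfrac{30}{29}\,r\sqrt s\,\|\Delta\|=O(s^{3/2}).
\]
Hence $1/\eta=2^{O(s^3)}$, and the time bound follows from Lemma~\ref{lem:search}.
\end{proof}

Because of its dependence on $\sens(\Delta)$, this algorithm is of theoretical interest only. For $\Delta$ of rank one the method of~\cite{AN} has a better ratio, and even there ratios arbitrarily close to one are impossible unless $\mathrm P=\mathrm{NP}$.

\begin{question}
What is the least ratio achievable in polynomial time for every fixed sensitivity? Is it Grothendieck's constant?
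\end{question}

\begin{question}
Can an absolute constant ratio be achieved in time $\exp(\sens(\Delta)^{O(1)})L^{O(1)}$?
\end{question}

\subsection{Interval linear systems}

Consider a right-hand side $b$ with a vector of radii $d\ge0$. When all radii are multiplied by $\delta$, the solution set of the interval system is~\cite{OP}
\[
\Sigma_\delta=\{x\in\R^n\mid|Ax-b|\le\delta(\Delta|x|+d)\}.
\]
We can enclose $\Sigma_1$ with no more overestimation than tripling the tolerances would cause.

\begin{corollary}\label{cor:systems}
Let $A,\Delta,b,d$ be rational, let $\rr(A,\Delta)>3$, and let $\sens(\Delta)$ be bounded by a constant. For every $\eps>0$ one can compute a box that contains $\Sigma_1$ and exceeds the interval hull of $\Sigma_3$ by at most $\eps$ in each coordinate. The time is polynomial in the input length and $\log(1/\eps)$.
\end{corollary}

\begin{proof}
We describe the upper bound for $x_k$; lower bounds are symmetric. With $e_k$ the $k$th unit vector, put
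\[
A_\tau=\begin{pmatrix}A&-b\\e_k^T&-\tau\end{pmatrix},\qquad
\Delta'=\begin{pmatrix}\Delta&d\\0&0\end{pmatrix}.
\]
Proposition~\ref{prop:small} gives $\sens(\Delta')\le\sens(\Delta)+1$. Let $\delta\le3$. Since $\rr(A,\Delta)>3$, every nonzero solution of~\eqref{eq:OP} for $(A_\tau,\Delta')$ has a nonzero last coordinate. So $\rr(A_\tau,\Delta')\le\delta$ holds exactly when $x_k=\tau$ for some $x\in\Sigma_\delta$.

Let $\tau\ge\tau_0:=(A^{-1}b)_k$, and let $\hat r$ be the output of Theorem~\ref{thm:three} for $(A_\tau,\Delta')$. If $\hat r\le1$, then $x_k$ attains the value $\tau$ on $\Sigma_3$. If $\hat r>1$, then it does not attain this value on $\Sigma_1$. In that case $x_k<\tau$ throughout $\Sigma_1$, because this set is connected and contains $A^{-1}b$.

The first case occurs at $\tau_0$. The second occurs once $\tau$ exceeds a number of polynomial bit length. This follows from Cramer's rule, as the least modulus of the determinant on $[A-3\Delta,A+3\Delta]$ is attained at a vertex. Doubling and bisection thus find $\tau_-<\tau_+\le\tau_-+\eps$ in the first and the second case, respectively. We return $\tau_+$.
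\end{proof}

\section{Classification of radius matrices}\label{s:dichotomy}

We now turn to hardness. A \emph{$P_0$-matrix} is a square matrix whose principal minors are all nonnegative. Tseng~\cite{Tseng} proved that recognizing integer $P_0$-matrices is coNP-complete. We insert an instance of this problem into a block version of Example~\ref{ex:cycle}. Let $T_n$ denote the matrix with ones on and above the diagonal and zeros below it.

\begin{proposition}\label{prop:hard}
For every fixed $\eps\in(0,1)$ it is NP-hard to approximate $\rr(A,I_n)$ within $n^{1-\eps}$. The same holds for $\rr(A,T_n)$.
\end{proposition}

\begin{proof}
Let $P$ be an integer $m\times m$ matrix with entries of modulus at most $b\ge1$. Let $\ell$ be the least integer with $2^\ell>(2mb)^m$. Then $2^\ell$ exceeds the sum of the moduli of all principal minors $\det P_S$, including $\det P_\emptyset=1$. Put $N=(3m\ell)^{\lceil1/\eps\rceil}$ and $n=mN$, and form the matrix with $N\times N$ blocks
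\[
A=\begin{pmatrix}
I_m&-I_m&&\\
&I_m&\ddots&\\
&&\ddots&-I_m\\
P&&&I_m
\end{pmatrix}.
\]
Let $E$ be a diagonal matrix with blocks $E_1,\dots,E_N$, and let $G=\prod_k(I_m+E_k)$. Block elimination gives
\begin{equation}\label{eq:det}
\det(A+E)=\det(G+P)=\sum_{S\subseteq\{1,\dots,m\}}\det P_S\prod_{a\notin S}G_{aa}.
\end{equation}

Suppose that $P$ is a $P_0$-matrix. For $|E|\le\frac12I_n$ we then have $\det(A+E)\ge\det G\ge2^{-n}$. Hence $\rr(A,I_n)\ge1/2$.

Suppose instead that $\det P_S\le-1$ for some $S$, and let $\delta=\ell/N\le1$. Since $(1-\delta)^N\le2^{-\ell}$ and $(1+\delta)^N\ge2^\ell$, every diagonal $G$ with diagonal entries in $[2^{-\ell},2^\ell]$ arises from some $|E|\le\delta I_n$. Choose $G_{aa}=2^{-\ell}$ for $a\in S$ and $G_{aa}=2^\ell$ otherwise. The product that multiplies $\det P_S$ in~\eqref{eq:det} is then at least $2^\ell$ times each of the other products. So the determinant is negative. For $G=2^\ell I_m$ it is positive, by the same argument applied to the empty set. By continuity, $\rr(A,I_n)\le\ell/N$.

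Because $n^{1-\eps}\ell/N=m\ell/n^\eps\le1/3$, an approximation within $n^{1-\eps}$ distinguishes the two cases.

For the second claim, let $0<\theta<1$ and $D=\diag(\theta^{-1},\dots,\theta^{-n})$. The matrix $\Delta=DT_nD^{-1}$ has unit diagonal and off-diagonal entries in $[0,\theta]$. Moreover,
\[
\rr(D^{-1}AD,T_n)=\rr(A,\Delta)\le\rr(A,I_n).
\]
The off-diagonal part of a perturbation bounded by $\frac12\Delta$ changes the determinant by at most $n!\,n(b+2)^n\theta$. This is less than $2^{-n}$ for a suitable $\theta$ of polynomial bit length. So $\rr(A,\Delta)\ge1/2$ still holds when $P$ is a $P_0$-matrix, and the gap is the same.
\end{proof}

\begin{theorem}\label{thm:dichotomy}
Let $\mathcal D$ be a class of nonnegative square matrices that is closed under square submatrices, permutations and positive scalings of rows and columns, and limits. The following are equivalent.
\begin{enumerate}
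\item Some identity matrix does not belong to $\mathcal D$.
\item The total sensitivity is bounded on $\mathcal D$.
\item There is a constant $c$ such that $\rr(A,\Delta)\le c\,\rl(A,\Delta)$ for all nonsingular $A$ and all nonzero $\Delta\in\mathcal D$.
\end{enumerate}
If these conditions hold, then $\rr(A,\Delta)$, with $A$ arbitrary and $\Delta\in\mathcal D$, can be approximated within $3$ in deterministic polynomial time. If they fail, its approximation within $n^{1-\eps}$ is NP-hard for every fixed $\eps\in(0,1)$.
\end{theorem}

\begin{proof}
Suppose that the sensitivity is unbounded on $\mathcal D$. For each $m$, Proposition~\ref{prop:large} produces members of $\mathcal D$ arbitrarily close to $I_m$, and so $I_m\in\mathcal D$. Thus 1 implies~2. Theorem~\ref{thm:bound} shows that 2 implies~3, and Example~\ref{ex:cycle} shows that 3 implies~1. The last two assertions follow from Theorem~\ref{thm:three} and Proposition~\ref{prop:hard}.
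\end{proof}

The sensitivity does not increase on passing to a submatrix, and it is lower semicontinuous. Hence the matrices with $\sens(\Delta)\le t$ form a closed class for each $t$. With their parameters fixed, the examples of Proposition~\ref{prop:small} therefore lie on the tractable side.

Often the radius matrix only records which entries are uncertain. For such $0/1$ patterns, neither scalings nor limits are needed.

\begin{theorem}\label{thm:patterns}
Let $\mathcal P$ be a class of square $0/1$ matrices that is closed under square submatrices and permutations of rows and columns. If $\mathcal P$ omits some $I_k$ and some $T_l$, then $\rr(A,\Delta)$, with $A$ arbitrary and $\Delta\in\mathcal P$, can be approximated within $3$ in deterministic polynomial time. Otherwise its approximation within $n^{1-\eps}$ is NP-hard for every fixed $\eps\in(0,1)$.
\end{theorem}

\begin{proof}
In the second case $\mathcal P$ contains all $I_n$ or all $T_n$, and Proposition~\ref{prop:hard} applies. In the first case, use Ramsey's theorem to choose $m$ such that every graph on $m$ vertices has an independent set of size $k$ or a clique of size $l$. By Theorem~\ref{thm:three} it suffices to prove that $\sens(\Delta)\le2m^2$ on $\mathcal P$.

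Suppose not. Proposition~\ref{prop:large} with $\eps=1/2$ gives an $m\times m$ matrix $Z\in\mathcal P$ and a scaling $B_{ab}=p_aZ_{ab}q_b$ with unit diagonal and with off-diagonal entries less than one. We have $p_aq_a=1$ for all $a$. So the product along any directed cycle of nonzero off-diagonal entries of $B$ would equal one, which is impossible. Hence a simultaneous permutation of rows and columns makes $Z$ upper triangular with unit diagonal. In the graph that joins $a<b$ when $Z_{ab}=1$, an independent set of size $k$ gives a submatrix $I_k$, and a clique of size $l$ gives a submatrix $T_l$. Both contradict the assumption.
\end{proof}

\section{Conclusion}

For closed classes of radius matrices, and for hereditary classes of $0/1$ patterns, the approximation of the regularity radius has only two regimes. Either the ratio $3$ is attainable in polynomial time, or the ratio $n^{1-\eps}$ is already NP-hard. The first regime is characterized by bounded total sensitivity. It extends the known case of rank one to every fixed rank, to distance matrices, and to patterns with a bounded number of exact entries in each row. In this regime the method also encloses the solution sets of interval linear systems with a guaranteed overestimation, provided that the regularity radius exceeds $3$.

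The algorithm with ratio $3$ has very large constants. For computations, the scaled singular value bound is the more suitable tool. It requires only convex optimization, and its error is at most the factor $160\sens(\Delta)$, whatever the order of the matrix. The optimal constants in both results remain open.

\end{document}
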